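# The Optimal Size of List Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of $\ell$-DS dimension $d$ can be learned with lists of size $\ell$ from $O(d/\epsilon)$ examples, however large $\ell$ is. When $\ell=1$, its samples of size $m$ can also be compressed to size $O(d\log m)$ (Pabbaraju, 2026). We show that the second result does not extend to lists. The best compression bound that is independent of $\ell$ is $\Theta(\sqrt{dm})$.

We also determine the dependence on the list size. If the reconstructed lists may have size $L\ge\ell$, the optimal size for large $m$ is $\Theta\big(\frac{L+1}{L+1-\ell}\,d\log m\big)$, which is $\Theta(\ell d\log m)$ when $L=\ell$. This follows from upper and lower bounds for compression with error $\epsilon$ that match up to absolute constants. The lower bound uses an explicit class, which has finitely many labels when $\ell\ge2$. The upper bound uses a linear-algebraic potential and saves a factor of $\ell$ over boosting.

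## 1 Introduction

A sample compression scheme [LW86] keeps a few examples from a labeled sample, and recovers all the labels from these and a short bit string. In list learning, a predictor outputs several labels and is correct if the true label is among them. A list compression scheme accordingly has to reconstruct a short list containing each label of the sample.

Learnability with lists of size $\ell$ is characterized by the $\ell$-DS dimension [DS14, BCD+22, CP23], which we denote by $d$. Building on the algebraic method of [HMMS26], Pabbaraju [Pab26a] bounded the density of one-inclusion graphs by $d$. He deduced that the optimal realizable sample complexity of list learning is
$$\Theta\left(\frac{d+\log(1/\delta)}{\epsilon}\right). \tag{1}$$
The list size does not appear in (1). For $\ell=1$, the same paper shows that the optimal compression size for samples of size $m$ is
$$\Theta(d\log m). \tag{2}$$
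The lower bound in (2) builds on [AHHM21, Pab24] and on an optimal refutation of the Alon–Saks–Seymour conjecture [Pab26b].

Does (2) hold for every $\ell$, as (1) does? The scheme of [CP23] has size $\ell^6d^{1.5}$ up to logarithmic factors. Boosting the learner of [Pab26a] gives $O(\ell^2d\log m)$, by a top-$\ell$ vote over $O(\ell\log m)$ predictors that are each trained on $O(\ell d)$ examples. This is the best upper bound we know of. Size $O(d\log m)$ is achieved in Step 1 of the agnostic learner in [Pab26a], but with lists of size $O(\ell\log m)$.

As for lower bounds, Hanneke, Moran and Waknine [HMW24] gave a 2-list learnable class on three labels with no 2-list scheme of bounded size. For each $L$, they also gave learnable classes with no bounded scheme using lists of size $L$, and noted that their proofs exclude size $o(\log m)$. Their theorems do not track the dependence on the dimension or on the list size.

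### 1.1 Results

Fix integers $d\ge1$ and $L\ge\ell\ge1$. Let $k^\star(m,\epsilon)$ be the smallest size that suffices, for every class of $\ell$-DS dimension $d$, to compress samples of size $m$ using lists of size $L$ while missing at most an $\epsilon$ fraction of the labels (Definition 2). Exact compression is the case $\epsilon=0$. Put
$$\gamma=1-\frac{\ell}{L+1},\qquad R(\epsilon)=\frac d\gamma\,\ln\left(1+\frac\gamma\epsilon\right).$$
Thus $1/\gamma=\ell+1$ when $L=\ell$, and $1/\gamma\le2$ when $L\ge2\ell-1$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

**Theorem 1 (Optimal List Compression).** *For all $m$ and $\epsilon\in(0,1)$, we have $k^\star(m,\epsilon)=O(R(\epsilon))$. If $m\ge2$ and $\sqrt{d\ln m/m}\le\epsilon\le1/64$, then*
$$k^\star(m,\epsilon)\ge R(\epsilon)/140.$$
*For $\ell\ge2$, the lower bound holds for a class with at most $2L+1$ labels.*

**Exact Compression.** Theorem 1 gives the list counterpart of (2).

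**Corollary 1 (Exact List Compression).** *If $m\ge2$ and $m\ge4096\,d\ln m$, then*
$$\Omega\left(R\big(\sqrt{d\ln m/m}\big)\right)\le k^\star(m,0)\le O\left(R\big(\sqrt{d/m}\big)\right).$$
*In particular, if $m\ge d^2/\gamma^4$ and $m$ exceeds an absolute constant, then*
$$k^\star(m,0)=\Theta\left(\frac{L+1}{L+1-\ell}\;d\log m\right).$$

So when $L=\ell$, compression pays a factor of $\ell$ that learning does not. Doubling the list size removes this factor, and no further increase in the list size improves the order $d\log m$. In particular, the scheme in Step 1 of [Pab26a] has optimal size.

The two bounds in Corollary 1 match whenever $m\ge d\ln^2m/\gamma^2$. For smaller $m$ they differ by a factor $O(\sqrt{\log m})$.

| Reference | List sizes | Exact compression size, large $m$ |
|---|---|---|
| [Pab26a] | $L=\ell=1$ | $\Theta(d\log m)$ |
| [Pab26a] | $L=O(\ell\log m)$ | $O(d\log m)$ |
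| [Pab26a] with a top-$\ell$ vote | $L=\ell$ | $O(\ell^2d\log m)$ |
| **This work** | $L=\ell$ | $\Theta(\ell d\log m)$ |
| **This work** | any $L\ge\ell$ | $\Theta\big(\frac{L+1}{L+1-\ell}d\log m\big)$ |

*Table 1: Bounds for list sample compression.*

**Bounds Independent of the List Size.** A simple scheme trains the learner once on $\sqrt{dm}$ examples and stores all of its mistakes. Among bounds that do not depend on $\ell$, this is optimal.

**Theorem 2 (Square-root Barrier).** *Let $L=\ell$. Then $k^\star(m,0)\le2\sqrt{dm}$ for every $\ell$. Conversely, for every $m\ge6d$ there are an $\ell$ and a class on $\ell+1$ labels, of $\ell$-DS dimension $d$, for which every exact scheme must keep at least $\sqrt{dm}/4$ examples from some sample of size $m$. This holds even if the side information ranges over an arbitrary finite set.*

**Learners That Keep Few Examples.** The lower bound also applies to learners with unlimited data.

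**Corollary 2 (Examples a List Learner Must Keep).** *For every $\epsilon\in(0,1/64]$, some class of $\ell$-DS dimension $d$ has the following property. Suppose an $L$-list learner draws any number of examples, and outputs a fixed function of at most $k$ of them and of side information from a finite set. If it achieves error at most $\epsilon$ with positive probability on every realizable distribution, then $k\ge R(\epsilon)/140$.*

For $L=\ell\ge1/\epsilon$, this says $k=\Omega(d/\epsilon)$. Hence, at constant confidence, a learner of this form that attains (1) must keep a constant fraction of its training set.

The corollary also limits boosting. Suppose predictors trained on $O(d)$ examples each are combined by a rule from any finite family. When $\ell=1$, error $\epsilon$ can be reached with $O(\log(1/\epsilon))$ predictors. When $L=\ell\ge1/\epsilon$, it requires $\Omega(1/\epsilon)$ of them.

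Lower bounds on memorization for other learning problems, measured by mutual information, appear in [BBF+21, FKL25].

## 2 Proof Sketches

### 2.1 Upper Bound

A majority vote first confines almost every label to a *menu* of fewer than $2\ell$ candidates. We then repeatedly halve the excess of the menu size over $\ell$.

To do so, we assign a potential to each version space. It plays the role of the shattering potentials in [AHHM21] and [Pab26a]. Instead of counting shattered configurations, it adds up the dimensions of certain vector spaces, one for each set of at most $d$ instances. These spaces are the orthogonal complements of the sums of the direction-wise subspaces in [Pab26a].

The compressor stores examples for as long as some true label noticeably reduces the potential. When it stops, true labels barely reduce the potential. A rank inequality shows that the labels of a menu, taken together, usually reduce it substantially. Some false labels can therefore be recognized.

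The reconstructor cannot compute the potential, since it does not know the sample. However, each summand involves at most $d$ instances, so the compressor can send a few random summands. Voting with random shattered sets was used earlier in active learning [Han12].

### 2.2 Lower Bounds

Take $d=1$ and labels $[K]$. Each pair of instances comes with two lists, one for each instance, and the class requires at least one of the two labels to lie in its list. This forces dimension one. It is a list version of the clique versus independent set constraints behind [AHHM21].

Suppose each list omits a fraction $g$ of the labels. A stored example constrains a new instance only if its own label lies outside its list, which happens with probability about $g$. So $k$ stored examples leave roughly an $e^{-gk}$ fraction of the sample unconstrained. We choose $K$ so that any list of size $L$ misses at least a $g/2$ fraction of the labels. The error is then at least about $ge^{-gk}$. The calculation resembles Erdős's proof that random tournaments have no small dominating sets [Erd63].

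It remains to ensure that the reconstructor gains nothing from the identity of an instance. We encode the lists with the index gadget from communication complexity, which makes the constraints quasirandom. For Theorem 2 we use a Ramsey theorem instead.

## 3 Preliminaries

A class is a set $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, where $\mathcal Y$ may be infinite. A sample is a finite sequence of examples $(x,y)$. It is *realizable* if some $h\in\mathcal H$ agrees with all of them. An $L$-list function $\mu$ assigns at most $L$ labels to each instance. It *covers* $(x,y)$ if $y\in\mu(x)$, and *misses* it otherwise.

**Definition 1 ($\ell$-DS dimension [DS14, CP23]).** A *line* in direction $i$ of a set $F\subseteq\mathcal Y^n$ is a maximal non-empty subset whose members agree outside coordinate $i$. A sequence of instances is $\ell$-DS shattered if the restriction of $\mathcal H$ to it contains a finite non-empty set $F$ all of whose lines have at least $\ell+1$ members. The $\ell$-DS dimension is the largest length of such a sequence.

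**Definition 2 (List compression).** A *message* of size $k$ is a sequence of at most $k$ examples together with a string of at most $k$ bits, called the side information. A scheme of size $k$ and error $\epsilon$, for samples of size $m$, is a map $\rho$ from messages to $L$-list functions with the following property. Every realizable sample $S$ of size $m$ has a message of size $k$, with examples taken from $S$, whose image under $\rho$ misses at most $\epsilon m$ examples of $S$.

As in [Pab26a], the stored examples are ordered and may repeat. We use the following consequence of that paper's density theorem and orientation lemma.

**Lemma 1 (One-inclusion Predictor [Pab26a]).** *Every class of $\ell$-DS dimension $d$ has a deterministic $\ell$-list learner $\mathcal A$ such that, for every distribution $P$ on a realizable sample and every $t$,*
$$\Pr_{T\sim P^t,\ (x,y)\sim P}\big[y\notin\mathcal A(T)(x)\big]\le\frac d{t+1}.$$

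## 4 Main Structural Result

Let $\mathcal H$ have $\ell$-DS dimension $d$. Fix a list function $\nu$, the menu, with exactly $\ell+a$ labels at each instance, where $a\ge1$. Shorter lists are padded with dummy labels. Using a fixed order on labels, identify each $\nu(x)$ with $\{1,\dots,\ell+a\}$. Put
$$\alpha=\frac a{\ell+a},\qquad G_{x,y}=\{h\in G:h(x)=y\}\quad\text{for }G\subseteq\mathcal H.$$

For a finite set $I\subseteq\mathcal X$, let $Z_I(G)$ be the space of functions $f:\prod_{x\in I}\nu(x)\to\mathbb R$ that vanish outside $G|_I$ and satisfy
$$\sum_{w_x\in\nu(x)}w_x^{\,j}\,f(w)=0\qquad(0\le j<\ell) \tag{3}$$
for every $x\in I$ and every setting of the other coordinates of $w$. Let $\beta_I(G)=\dim Z_I(G)$.

The number $\beta_I(G)$ is monotone in $G$, and $\beta_\emptyset(G)=1$ for non-empty $G$. It is determined by $G$, $I$ and $\nu$ alone. The first assertion below is a dual form of the spanning lemma of [HMMS26].

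**Lemma 2 (Rank Inequality).**

1. *If $|I|>d$, then $\beta_I(G)=0$. For every $I$, $\beta_I(G)\le a^{|I|}$.*
2. *If $x\in I$, then $\beta_I(G_{x,y})=0$. If $x\notin I$, then*
$$\sum_{y\in\nu(x)}\beta_I(G_{x,y})\le\ell\,\beta_I(G)+\beta_{I\cup\{x\}}(G).$$

*Proof.* Any $\ell$ columns of the system (3) form an invertible Vandermonde matrix. So a non-zero solution of (3) has at least $\ell+1$ non-zero entries. The support of a non-zero $f\in Z_I(G)$ therefore witnesses that $I$ is $\ell$-DS shattered by $G$. This proves both vanishing claims.

For the same reason, the first $a$ entries of a solution of (3) determine the other $\ell$. Applying this one coordinate at a time, $f$ is determined by its values on $[a]^I$. Hence $\beta_I(G)\le a^{|I|}$.

For $x\notin I$, consider the linear map
$$\bigoplus_{y\in\nu(x)}Z_I(G_{x,y})\to Z_I(G)^\ell,\qquad(f_y)_y\mapsto\Big(\sum_yy^jf_y\Big)_{0\le j<\ell}.$$
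Setting $f(w,y)=f_y(w)$ identifies its kernel with $Z_{I\cup\{x\}}(G)$. The inequality follows from rank–nullity. ∎

When $\beta_I(G)>0$, define the *score* of a label and the *deficit* at an instance by
$$s_I(x,y)=1-\frac{\beta_I(G_{x,y})}{\beta_I(G)}\in[0,1],\qquad\xi_I(x)=\Big(1-\frac1a\sum_{y\in\nu(x)}s_I(x,y)\Big)_+.$$
If the deficit is zero, the average score over the menu is at least $\alpha$. The next proposition makes the deficits small while keeping the scores of true labels well below $\alpha$.

**Proposition 1 (Separating Scores).** *Let $S$ be a realizable sample covered by $\nu$, let $P$ be the empirical distribution of its instances, and let $\eta\in(0,1]$. There is a set $T$ of at most $\frac{32d}\alpha\ln\frac e\eta$ examples of $S$ with the following property. If $G$ is the set of hypotheses consistent with $T$, then some distribution $\pi$, over sets $I$ of at most $d$ instances of $S$ with $\beta_I(G)>0$, satisfies:*

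1. *$\mathbb E_{I\sim\pi}\,s_I(x,y)\le\alpha/32$ for every $(x,y)\in S$;*
2. *$\mathbb E_{x\sim P}\,\mathbb E_{I\sim\pi}\,\xi_I(x)\le\eta$.*

*Proof.* Let $I$ range over the sets of instances of $S$, and define
$$\lambda_I=\prod_{x\in I}\frac{d\,P(x)}{\eta a},\qquad\Phi(G)=\sum_I\lambda_I\beta_I(G).$$
Then $\Phi(G)\ge1$ for non-empty $G$. By Lemma 2,
$$\Phi(\mathcal H)\le\sum_{j=0}^d\frac{(d/\eta)^j}{j!}\le(e/\eta)^d.$$

Start with $G=\mathcal H$ and $T=\emptyset$. While some $(x,y)\in S$ has $\Phi(G_{x,y})<(1-\alpha/32)\Phi(G)$, add it to $T$ and replace $G$ by $G_{x,y}$. Since $S$ is realizable, $G$ stays non-empty. The process therefore stops within $\frac{32d}\alpha\ln\frac e\eta$ steps.

For the final $G$, let $\pi(I)=\lambda_I\beta_I(G)/\Phi(G)$. Then $\mathbb E_\pi s_I(x,y)=1-\Phi(G_{x,y})/\Phi(G)$, which gives the first claim.

By Lemma 2, $\xi_I(x)=0$ for $x\in I$, and $\xi_I(x)\le\beta_{I\cup\{x\}}(G)/(a\beta_I(G))$ otherwise. Therefore
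$$\mathbb E_P\mathbb E_\pi\,\xi_I(x)\le\frac1{\Phi(G)}\sum_x\sum_{I\not\ni x}\frac{P(x)}a\lambda_I\,\beta_{I\cup\{x\}}(G)=\frac\eta d\,\mathbb E_\pi|I|\le\eta.\qquad∎$$

## 5 Compression Results

### 5.1 Upper Bound

We first use the scores to shorten a menu. The rounding in the proof is the interval rounding of [Pab26a], applied to the labels that we delete.

**Lemma 3 (Halving the Excess).** *Let $\nu,a,\alpha$ be as in Section 4, and let $\eta\in(0,1/2]$. Every realizable sample $S$ covered by $\nu$ has a message of size $O(\frac d\alpha\ln\frac1\eta)$ which, together with $\nu$, determines a menu of size at most $\ell+\lfloor a/2\rfloor$ that misses at most an $11\alpha\eta$ fraction of $S$.*

*Proof.* Take $T$, $G$ and $\pi$ from Proposition 1. Let
$$J=\Big\lceil\frac{16}\alpha\ln\frac1\eta\Big\rceil,\qquad Q=\Big\lceil\frac1{\alpha\eta}\Big\rceil.$$
Draw $I_1,\dots,I_J$ independently from $\pi$, and draw $u$ uniformly from $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$. The message consists of $T$, the examples in $I_1,\dots,I_J$, bits that delimit these sets, and $u$. It has the stated size.

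**Reconstruction.** Let $\bar s(x,y)$ and $\bar\xi(x)$ be the averages of the scores and deficits over $I_1,\dots,I_J$. They are determined by the message and $\nu$, at every $x\in\mathcal X$. For $y\in\nu(x)$, set
$$t_y=\big(\bar s(x,y)-\alpha/8\big)_+,\qquad q_y=\min\{1,2t_y\}.$$
If $\sum_yq_y<\lceil a/2\rceil$, call $x$ *deficient* and reset every $q_y$ to $\alpha$. In either case, we now have $\sum_yq_y\ge\lceil a/2\rceil$.

Lay half-open intervals of lengths $q_y$ end to end, starting at $0$. Delete each label whose interval meets $u+\mathbb Z$. The intervals have length at most one, so at least $\lceil a/2\rceil$ labels are deleted. Over the choice of $u$, the label $y$ is deleted with probability at most $q_y+1/Q$.

**Deficient instances are rare.** Suppose $\bar\xi(x)\le1/8$. Then
$$\sum_yt_y\ge\frac{7a}8-(\ell+a)\frac\alpha8=\frac{3a}4.$$
If $a\ge2$, then $\sum_yq_y\ge3a/4\ge\lceil a/2\rceil$. If $a=1$, then either some $q_y$ equals $1$ or $\sum_yq_y\ge3/2$. So $x$ is not deficient. By Markov's inequality and Proposition 1, a random instance of $S$ is deficient with probability at most $8\eta$.

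**True labels have small weight.** Fix $(x,y)\in S$. Since $e^s\le1+2s$ on $[0,1]$, Proposition 1 gives $\mathbb E\,e^{J\bar s(x,y)}\le e^{J\alpha/16}$. Using $z_+\le e^z$, we get
$$\mathbb E\,t_y\le\frac1J\,\mathbb E\,e^{J\bar s(x,y)-J\alpha/8}\le\frac1Je^{-J\alpha/16}\le\alpha\eta.$$

The expected fraction of $S$ whose label is deleted is thus at most $8\eta\cdot\alpha+2\alpha\eta+1/Q\le11\alpha\eta$. Some choice of $I_1,\dots,I_J,u$ achieves this bound. ∎

*Proof of the upper bound in Theorem 1.* If $\epsilon\ge\gamma$, then $R(\epsilon)\ge(\ln2)\,d/\epsilon$. By Lemma 1, some sequence of $\lceil d/\epsilon\rceil$ examples of $S$ yields a predictor with error at most $\epsilon$ on $S$, and we are done. So assume $\epsilon<\gamma$, in which case
$$R(\epsilon)=\Theta\Big(\frac d\gamma\big(1+\ln\tfrac\gamma\epsilon\big)\Big).$$

**Step 1: An initial menu.** We use the standard minimax argument, as in [DMY16, Pab26a]. By Lemma 1 and the minimax theorem, there is a distribution over $T\in S^{3d}$ under which $\mathcal A(T)$ misses each example of $S$ with probability at most $1/3$.

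Draw $\lceil18\ln(2/\epsilon)\rceil$ such sequences. At each instance, keep the labels that occur in more than half of the resulting lists. There are at most $2\ell-1$ of them. By Hoeffding's inequality, some draw misses at most an $\epsilon/2$ fraction of $S$. The cost is $O(d\ln(2/\epsilon))$, which is $O(R(\epsilon))$ because $\ln(1/\gamma)\le1/\gamma$.

**Step 2: Shortening the menu.** Start with $a=\ell-1$. While $a>L-\ell$, apply Lemma 3 to the examples that are still covered, and replace $a$ by $\lfloor a/2\rfloor$. The final menu has size at most $L$.

Number these applications $i=0,1,\dots$ from last to first, with parameters $a_i$ and $\alpha_i$. Then $2^i(L+1-\ell)\le a_i\le\ell$. Hence $z_i:=\alpha_i/\gamma$ satisfies $z_i\ge\max\{1,2^{i-1}\}$.

In application $i$, use $\eta_i=\epsilon2^{-i-2}/(11\alpha_i)\le1/2$. Together the applications miss at most a further $\epsilon/2$ fraction of $S$. Their total cost is
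$$O\left(\sum_i\frac d{\gamma z_i}\Big(\ln\frac\gamma\epsilon+\ln z_i+i+1\Big)\right)=O(R(\epsilon)).\qquad∎$$

### 5.2 Lower Bound

#### 5.2.1 The Class

Let $r=\max\{1,\ell-1\}$ and $K>r$. A *table* is a map $\tau:\mathbb N\to\binom{[K]}r$ that equals $[r]$ at all but finitely many places. An instance is a triple $x=(b,i,\tau)$ consisting of a *block* $b\in[d]$, an *index* $i\in\mathbb N$ and a table $\tau$.

Let $x=(b,i,\tau)$ and $x'=(b,i',\tau')$ be distinct instances in the same block, and let $y,y'\in[K]$. The examples $(x,y)$ and $(x',y')$ *conflict* if
$$y\notin\tau(i')\quad\text{and}\quad y'\notin\tau'(i). \tag{4}$$

The class $\mathcal H_K$ has one hypothesis for each conflict-free labeling of a finite set of instances by $[K]$. If $\ell\ge2$, the hypothesis gives every other instance the label $0$. If $\ell=1$, it gives every other instance a private label that no other hypothesis uses. These two ways of completing a partial class come from [HMW24] and [Pab24], respectively.

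**Lemma 4.** *The class $\mathcal H_K$ has $\ell$-DS dimension $d$.*

*Proof.* Take one instance from each block. The class realizes all of $\{0,\dots,K\}^d$ on them if $\ell\ge2$, and all of $[K]^d$ if $\ell=1$. So the dimension is at least $d$.

Suppose $F$ witnesses the shattering of a longer sequence. The entries of the sequence are distinct, since a repeated entry gives lines of size one. No member of $F$ uses a private label, since its lines in the other directions would have size one.

Two entries $x=(b,i,\tau)$ and $x'=(b,i',\tau')$ share a block. Let $A=\tau(i')$ and $A'=\tau'(i)$, with $0$ added to both if $\ell\ge2$. Then $|A|=|A'|=\ell$, and every $f\in F$ has $f(x)\in A$ or $f(x')\in A'$.

If $f(x)\notin A$, the line through $f$ in direction $x'$ has at most $\ell$ members. So $f(x)\in A$ for all $f\in F$. But then the lines in direction $x$ have at most $\ell$ members, a contradiction. ∎

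#### 5.2.2 Quasirandomness

Put $g=1-r/K$, and let $N$ be a large integer. A *random example* $z$ of a given block has an index $i\in[N]$, table entries $\tau(1),\dots,\tau(N)$ and a label $y\in[K]$, all uniform and independent. Its other table entries equal $[r]$. Let $\Gamma(z,z')$ be the indicator of (4).

**Lemma 5 (Counting).** *Let $z_1,\dots,z_n$ be independent random examples, let $E$ be a set of unordered pairs from $[n]$, and let $u_1,\dots,u_n$ be functions with values in $[0,1]$. Then*
$$\left|\,\mathbb E\Big[\prod_ju_j(z_j)\prod_{\{j,j'\}\in E}\big(1-\Gamma(z_j,z_{j'})\big)\Big]-(1-g^2)^{|E|}\prod_j\mathbb E\,u_j(z_j)\right|\le\frac{2|E|}{\sqrt N}.$$

*Proof.* As in the usual counting lemma for quasirandom graphs, replace the factors $1-\Gamma$ by $1-g^2$ one at a time, conditioning on all examples outside the pair. It then suffices to show that, for any $u,v$ with values in $[0,1]$,
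$$\big|\mathbb E\big[u(z)v(z')(\Gamma(z,z')-g^2)\big]\big|\le2/\sqrt N. \tag{5}$$

Fix the labels $y,y'$, and set
$$U(i,i')=\mathbb E_\tau\big[u(i,\tau,y)\,\mathbf 1[y\notin\tau(i')]\big],\qquad U_0(i)=g\,\mathbb E_\tau\,u(i,\tau,y).$$
The functions $\tau\mapsto\mathbf 1[y\notin\tau(i')]-g$, for $i'\in[N]$, are orthogonal and have norm at most one. Bessel's inequality gives $\sum_{i'}(U(i,i')-U_0(i))^2\le1$. Hence $\mathbb E|U-U_0|\le1/\sqrt N$.

Define $V(i',i)$ and $V_0(i')$ from $v$ in the same way. The expectation in (5) equals $\mathbb E[UV-U_0V_0]$. All four functions take values in $[0,1]$, so (5) follows. ∎

#### 5.2.3 A Sample That Cannot Be Compressed

**Proposition 2.** *Let $K\ge2L+1-r$. Let $\rho$ map each sequence of at most $k$ examples, together with an element of a finite set $\Sigma$, to an $L$-list function. Suppose that $m\ge d$,*
$$k\le\frac dg\ln\frac g{16\epsilon},\qquad\text{and}\qquad(m+1)^k|\Sigma|<e^{\epsilon m/4}. \tag{6}$$
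*Then there is a sample $S$ of size $m$, realizable by $\mathcal H_K$, on which every function obtained by applying $\rho$ to examples of $S$ has error greater than $\epsilon$.*

*Proof.* The assumption on $K$ gives $1-L/K\ge g/2$. The second condition in (6) gives $k\le\epsilon m$. Below, $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

Assign the positions $1,\dots,m$ to blocks so that each block gets at least $m/(2d)$ of them. Draw independent random examples $z_1,\dots,z_m$ from these blocks. Let $\mathcal V$ be the event that $\Gamma(z_j,z_{j'})=0$ for all distinct positions $j,j'$ in a common block.

By Lemma 5, $\Pr[\mathcal V]$ tends to a positive limit. With probability $1-o(1)$ the indices are distinct, and then $\mathcal V$ implies that the sample is realizable.

Fix an element of $\Sigma$ and a sequence of at most $k$ positions. Let $T$ be the set of these positions, with $k_b$ of them in block $b$. Condition on the examples $z_T$ at these positions. This determines the reconstructed function $\mu$. For a position $j\notin T$ in block $b$, define
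$$c_j(z)=\prod_{t\in T\text{ in block }b}\big(1-\Gamma(z,z_t)\big),\qquad e_j=\frac{\mathbb E\big[c_j(z_j)\,\mathbf 1[\mu\text{ misses }z_j]\big]}{\mathbb E\,c_j(z_j)}.$$

**Each example is missed with noticeable probability.** For $i\in[N]$, let $n(i)$ count the positions $t\in T$ in block $b$ with $y_t\notin\tau_t(i)$. Over the choice of $z_T$, the $n(i)$ are independent with distribution $\mathrm{Bin}(k_b,g)$. If the indices in $z_T$ are distinct, then
$$\mathbb E\,c_j(z_j)=\frac1N\sum_i(1-g)^{n(i)}.$$
By the law of large numbers, this converges in probability to $(1-g^2)^{k_b}$.

If the index $i$ of $z_j$ has $n(i)=0$, then $c_j(z_j)=1$ whatever its table and label are. The label is uniform, so $\mu$ misses it with probability at least $g/2$. The fraction of indices with $n(i)=0$ converges in probability to $(1-g)^{k_b}$. So, with probability $1-o(1)$ over $z_T$, every $j\notin T$ satisfies
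$$e_j\ge\frac g2(1+g)^{-k_b}-o(1)\ge\frac g2e^{-gk_b}-o(1).$$
By convexity and (6), it follows for large $N$ that
$$\sum_{j\notin T}e_j\ge\frac{mg}{4d}\sum_be^{-gk_b}-k-o(1)\ge\frac{mg}4e^{-gk/d}-k-o(1)\ge2\epsilon m. \tag{7}$$

**The misses are asymptotically independent.** Fix a set $A\subseteq[m]\setminus T$. Apply Lemma 5 to the positions outside $T$, with $E$ the set of pairs in a common block. Take $u_j=c_j\cdot\mathbf 1[\mu\text{ misses}]$ for $j\in A$, and $u_j=c_j\cdot\mathbf 1[\mu\text{ covers}]$ otherwise. Comparing with the choice $u_j=c_j$, we obtain
$$\Pr\big[\mathcal V,\text{ and the set missed outside }T\text{ is }A\mid z_T\big]=\Pr[\mathcal V\mid z_T]\prod_{j\in A}e_j\prod_{j\notin A\cup T}(1-e_j)+o(1).$$

Sum over all $A$ with $|A|\le\epsilon m$. By (7) and the Chernoff bound, the products sum to at most $e^{-\epsilon m/4}$. Averaging over $z_T$ gives
$$\Pr\big[\mathcal V,\text{ and }\mu\text{ misses at most }\epsilon m\text{ examples}\big]\le e^{-\epsilon m/4}\Pr[\mathcal V]+o(1).$$

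There are at most $(m+1)^k|\Sigma|<e^{\epsilon m/4}$ choices of the sequence and the side information. By a union bound, for large $N$ there is positive probability that the sample is realizable and every choice fails. ∎

*Proof of the lower bound in Theorem 1.* Let $K_0=2L+1-r$. For $K=K_0$ we have $\gamma\le g\le3\gamma$, because $K_0\ge L+1$ and $K_0-r\le3(L+1-\ell)$.

Choose the least $K\ge K_0$ with $g\ge32\epsilon$. Since $\epsilon\le1/64$, we have $K\le\max\{K_0,2r\}\le2L$, which gives the bound on the number of labels. Set $k_0=\frac dg\ln\frac g{16\epsilon}$. We check that $k_0\ge R(\epsilon)/140$.

- If $\gamma\ge32\epsilon$, then $K=K_0$. Since $\ln(v/16)\ge\frac16\ln(1+v)$ for $v\ge32$, we get $k_0\ge R(\epsilon)/18$.
- If $\gamma<32\epsilon$, then $32\epsilon\le g\le96\epsilon$, since increasing $K$ by one at most doubles $g$. So $k_0\ge\frac{d\ln2}{96\epsilon}\ge R(\epsilon)/140$, using $R(\epsilon)\le d/\epsilon$.

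Now suppose $\mathcal H_K$ has a scheme of size $k\le k_0$. Then $|\Sigma|<2^{k+1}$ and $k\le d/(16e\epsilon)\le d/(40\epsilon)$. The assumption $\epsilon^2m\ge d\ln m$ gives $m\ge d$ and
$$\epsilon m\ge\frac d\epsilon\ln m\ge(20k+32)\ln m>4\big(k\ln(m+1)+(k+1)\ln2\big).$$
So (6) holds, and Proposition 2 gives a sample on which the scheme fails. ∎

*Proof of Corollary 2.* Choose $K$ as above, and suppose $k\le k_0$. Whatever the finite set $\Sigma$ is, (6) holds for large $m$. Under the uniform distribution on the sample from Proposition 2, every possible output of the learner has error greater than $\epsilon$. ∎

### 5.3 Exact Compression

A scheme with error $\epsilon$ becomes exact if we also store the at most $\epsilon m$ missed examples, and output their labels at their instances. Applying this to Lemma 1 with $t=\lfloor\sqrt{dm}\rfloor$ gives
$$k^\star(m,0)\le t+\frac{dm}{t+1}\le2\sqrt{dm}. \tag{8}$$

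*Proof of Corollary 1.* The lower bound is Theorem 1 with $\epsilon=\sqrt{d\ln m/m}$.

For the upper bound, let $v=\gamma\sqrt{m/d}$, so that $R(\sqrt{d/m})=\frac d\gamma\ln(1+v)$. If $v\le1$, use (8). If $v>1$, use Theorem 1 with $\epsilon=\gamma/v^2$, and store the at most $d/\gamma$ missed examples. The total size is $O(\frac d\gamma\ln(1+v^2))=O(\frac d\gamma\ln(1+v))$.

Finally, $m\ge d^2/\gamma^4$ implies $m^{1/4}\le v\le m^{1/2}$, which gives the last claim. ∎

For Theorem 2, take $\ell\ge2$ and $K=\ell$, so that $\mathcal H_K$ has labels $\{0,\dots,\ell\}$. Each table entry now omits exactly one element of $[\ell]$. Write $c(x,x')$ for the element omitted by the table of $x$ at the index of $x'$. Two examples in a common block conflict exactly when $y=c(x,x')$ and $y'=c(x',x)$.

A *pattern* is a finite linearly ordered set with a block in $[d]$ for each element, and a value $c(x,x')\in[\ell]$ for each ordered pair of distinct elements. Isomorphisms preserve the order, the blocks and the values. Any pattern can be realized by instances, by giving its elements distinct indices and filling in their tables. We use the following case of the Ramsey theorem for ordered relational structures.

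**Theorem 3 ([NR77, AH78]).** *For all patterns $A,B$ and every $n$, there is a pattern $C$ with the following property. For every $n$-coloring of the copies of $A$ in $C$, there is a copy of $B$ in $C$ in which all copies of $A$ have the same color.*

*Proof of Theorem 2.* The upper bound is (8). For the lower bound, take the largest $\ell\ge2$ with $\ell(\ell+1)d\le m$. Then $m<(\ell+1)(\ell+2)d\le3\ell^2d$, so $\ell d/2\ge\sqrt{dm}/4$. Suppose an exact scheme $\rho$ keeps at most $k<\ell d/2$ examples, with side information from a finite set $\Sigma$.

**The hard pattern.** Let $B=[d]\times[\ell]\times\{0,\dots,\ell\}$, ordered lexicographically. The element $(b,j,y)$ has block $b$, belongs to the *group* $(b,j)$, and receives the label $y$. For distinct $j,j'\in[\ell]$, call $(b,j,j')$ and $(b,j',j)$ *partners*. Set
$$c\big((b,j,y),(b',j',y')\big)=\begin{cases}j&\text{if the two elements are partners},\\ j'&\text{otherwise}.\end{cases}$$

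Partners do not conflict, since $(b,j,j')$ has label $j'\ne j$. A conflict between other elements of a block would require $y=j'$ and $y'=j$, which makes them partners or equal. So every copy of $B$ with these labels is a realizable sample. We pad it to size $m$ by repetition.

**Making the reconstructor canonical.** Color each linearly ordered set $W$ of at most $k+1$ instances by the behavior of $\rho$ on it. Specifically, the color records the list returned for every sequence of at most $k$ labeled elements of $W$, every element of $\Sigma$, and every query in $W$, with elements named by their ranks in $W$. The number of colors is bounded in terms of $k$, $\ell$ and $|\Sigma|$.

Apply Theorem 3 once for each pattern $A$ of size at most $k+1$, and realize the final pattern by instances. This gives a copy of $B$ in which isomorphic subsets of size at most $k+1$ have the same color. Let this copy be the sample.

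**Some group is not reconstructed.** Let $T$ be the set of stored elements. Mark the group of each element of $T$, and the group of its partner if it has one. At most $2k<\ell d$ groups are marked, so some group $(b,j)$ is unmarked.

This group is an interval of the order, and it contains no element of $T$ and no partner of one. Hence the sets $T\cup\{(b,j,y)\}$, for $0\le y\le\ell$, are isomorphic by maps that fix $T$. The reconstructor therefore returns the same list at all $\ell+1$ members of the group. Their labels are distinct, so one of them is missed, a contradiction. ∎

## 6 Concluding Thoughts

With $k$ random examples, the learner of [Pab26a] has error $O(d/k)$. With $k$ well-chosen examples and $\ell=1$, the error falls to $e^{-\Omega(k/d)}$. Theorem 1 shows that for lists of size $\ell$, in the worst case, choosing the examples gains only a constant factor until $k$ reaches order $\ell d$. The exponential decay begins only after that point.

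Two questions remain. First, for a prescribed list size and $m<d\ln^2m/\gamma^2$, our bounds for exact compression can differ by a factor $O(\sqrt{\log m})$. The gap comes from the information carried by the choice and order of the stored examples. Second, our hard classes have $\ell$-Natarajan dimension equal to $d$. We do not know the optimal compression size when that dimension is much smaller than $d$.
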